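# Misinformation Regulation against a Sender with More than Two Messages: Sharp Worst-Case Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dominant platform can restrict a news source only as far as the source's outside option permits. Sasaki and Langbort evaluated this option for a sender with two messages. When users differ in skepticism, further messages let the sender inform the users who decide a migration while misleading those who follow. This article determines the worst-case size of that effect for a sender who commits to one public signal on a finite network. Let $\kappa$ be the ratio of the highest to the lowest persuasion threshold. The worst-case ratio of the unrestricted outside option to the $k$-message one equals a constant $\Gamma_k$ from scalar quantization, and is approached on trees. We prove that $\Gamma_2=\kappa$ and $\Gamma_3=1+\zeta/4$, where $\zeta e^{\zeta+1}=\kappa-1$. As $\kappa\to\infty$, uniformly in $k\ge3$, we have $\Gamma_k-1\sim x\coth x-1$ with $x=\ln\kappa/(4(k-2))$. The known condition for strict regulation on the infinite linear network remains valid with any number of messages. The corresponding condition for communities does not: it can understate the outside option by a factor approaching $1+\frac14\ln\kappa$, and by no more.

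## I. Introduction

Sources and communities that are banned from a mainstream platform often reappear on a less regulated one, along with part of their audience [2]. This possibility limits what a moderation policy can demand. To know the limit, a platform must anticipate how a source would speak once it is free of the rules.

Sasaki and Langbort [1] model the situation by coupling Bayesian persuasion [3] with contagion on a network [4]. They derive the strictest cap on deceit that keeps the sender on the dominant platform, and they give conditions under which the cap can be zero. Their analysis also covers populations of sympathizers and non-sympathizers. Throughout, the sender either asserts a claim or does not. An unregulated source, however, can also present one claim as confirmed and another as a rumor.

The purpose of this article is to find how far the guarantees of [1] extend to such a source. With a fixed audience and two states, two messages are optimal [3]. We show that they remain optimal under migration if users are identical. When migration and heterogeneity are both present, this fails.

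The question belongs to the literature on constrained persuasion. Gehlbach and Sonin [5] study the trade-off between bias and audience size. Side constraints can increase the number of messages that an optimal signal needs [6], [7], and Babichenko et al. [8] show that the resulting count is tight. Those results concern exact optimality, whereas we measure the loss from having too few messages. That loss is studied for a fixed receiver in [9]–[12]. In particular, Aybas and Turkel [11] prove that a third message at most triples a nonnegative sender payoff. With migration, the factor can approach $\kappa$, which is unbounded.

Several of our tools are borrowed. The description of a signal by an integrated distribution function follows [13], [14]. Losses from coarse partitions, including rates of order $k^{-2}$, appear in rationing and matching [15], [16], and their relation to quantization is discussed in [12]. Nearest-neighbor rounding, companding and dithering are classical [17].

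This article goes beyond [1] and these works in that 1) we identify, for every $k$, the exact worst case over finite networks as a quantization constant, with a matching construction; 2) we evaluate the constant exactly for two and three messages and asymptotically for more; and 3) we determine how much survives of the two conditions that [1] gives for heterogeneous users. With the prior and user types used in [1], the unrestricted outside option can exceed the two-message one by 90%. It never exceeds the three-message one by more than 6.5%.

We first describe the model and prove the bound that holds on all finite networks. After discussing the assumptions, we construct trees that match the bound, and then treat linear networks and chains of communities. Lemmata and the evaluation of the constants are in the Appendices.

## II. Model

### A. Graded News from the Sender

The world state is $w\in\{0,1\}$, with $\Pr(w=1)=\mu$. User $i$ earns $c_i$ for correctly guessing $0$, earns $1-c_i$ for correctly guessing $1$, and earns nothing otherwise. The *types* $c_i$ lie in an interval $[\underline c,\bar c]$, where

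$$0<\mu<\underline c<\bar c<1/2,\qquad \kappa:=\bar c/\underline c .$$

Low types are sympathizers. The sender wants users to guess $1$.

The sender commits to a public signal with finitely many messages. We identify the signal with the distribution of the posterior $q$ that it induces. The signals with at most $k$ messages are exactly the distributions on $[0,1]$ with mean $\mu$ and at most $k$ atoms [3]. Define

$$T(x)=\Pr(q\ge x),\qquad g(x)=\mathbb E\min(q,x)=\int_0^xT,\qquad v(x)=\mu-g(x).\tag{1}$$

A user of type $c$ who receives the message guesses $1$ when $q\ge c$, which has probability $T(c)$. Her expected gain over the default guess $0$ is $\mathbb E(q-c)^+=v(c)$.

The function $g$ is piecewise linear, concave, nondecreasing and 1-Lipschitz, with $g(0)=0$ and $g(1)=\mu$. Its left derivative is $T$. Conversely, every function with these properties comes from a signal.

The *deceitfulness* of a signal is $\beta=\Pr(q>0\mid w=0)$, the probability that an unfavorable state is not revealed. Hence $\Pr(q>0)=\mu+(1-\mu)\beta$. The signals of [1] are those with a single positive posterior, and we call them *binary*.

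### B. Platform Adoption

This part of the model is that of [1]. The sender and the users form a connected undirected graph, which is finite except for the line in Section V-B. A user on the sender's platform $\mathbf P\in\{\mathbf A,\mathbf B\}$ receives the message with probability $p_{i\mathbf P}=p^h$. Here $p\in(0,1)$, and $h$ is her shortest-path depth within that platform. As in the linear and tree examples of [1], neighbors of the sender have depth $0$. A user with no such path receives nothing.

Each neighbor on a user's platform $\mathbf P$ gives her $b_{\mathbf P}$, where $b_{\mathbf A}>0$ and $b_{\mathbf B}\ge0$. Write $N_{i\mathbf P}$ for the number of her neighbors on $\mathbf P$.

All users start on $\mathbf A$, and they remain there if the sender does. If the sender moves to $\mathbf B$, they repeatedly play simultaneous best responses. Thus user $i$ chooses $\mathbf B$ when

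$$b_{\mathbf B}N_{i\mathbf B}+p_{i\mathbf B}\,v(c_i)\ \ge\ b_{\mathbf A}N_{i\mathbf A},\tag{2}$$

where $p_{i\mathbf B}$ is the probability she would have on $\mathbf B$. A user with no neighbor on $\mathbf B$ never moves. By Lemma 1, the set of users on $\mathbf B$ increases to a limit $S$. The sender's utility is then

$$U_{\mathbf B}=\sum_{i\in S}p_{i\mathbf B}T(c_i)=\mathbb E\,W(q),\qquad W(x):=\sum_{i\in S,\ c_i\le x}p_{i\mathbf B}.\tag{3}$$

On $\mathbf A$, its utility is $U_{\mathbf A}=\sum_i p_{i\mathbf A}T(c_i)$ and its expected audience is $R=\sum_i p_{i\mathbf A}$.

## III. Strictest Effective Regulation with $k$ Messages

Platform $\mathbf A$ imposes a cap $\beta\le\rho$, while $\mathbf B$ imposes nothing.

**Definition 1.** For $k\ge2$, the *outside option* $U^{(k)}$ is the supremum of $U_{\mathbf B}$ over signals with at most $k$ messages. The *strictest regulation* $\rho^{(k)}$ is the infimum of the caps under which the supremum of $U_{\mathbf A}$ over such signals is at least $U^{(k)}$. We write $k=\infty$ when any finite number of messages is allowed.

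By Lemma 2(a), a sender with two messages loses nothing by using binary signals. So $\rho^{(2)}$ is the quantity $\rho_{SE}$ of [1] whenever an effective regulation exists.

Every signal has $U_{\mathbf A}\le(\mu+(1-\mu)\beta)R$. A binary signal attains this bound if its positive posterior is at least $\bar c$. Therefore

$$\rho^{(k)}\ \ge\ \frac{(U^{(k)}/R-\mu)^+}{1-\mu},\quad\text{with equality if }\ U^{(k)}\le \mu R/\bar c .\tag{4}$$

In particular, strict regulation, meaning $\rho^{(k)}=0$, is possible exactly when $U^{(k)}\le\mu R$.

To see why $k$ matters, take the values $\mu=0.2$, $\underline c=0.21$, $\bar c=0.4$ and $p=0.9$ from [1]. Let the sender's only neighbor have type $0.4$, and attach to her 100 leaves of type $0.21$. Set $b_{\mathbf A}=0.0006$ and $b_{\mathbf B}=0$. She moves exactly when $v(0.4)\ge0.06$, and the leaves follow her.

- A binary signal must then have $\Pr(q>0)\le0.35$, which gives $\rho^{(2)}=0.1875$.
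- Suppose instead that the sender induces $q=1$ ("confirmed") with probability $0.1$, induces $q=0.21$ ("rumored") with probability $10/21$, and induces $q=0$ otherwise. Again $v(0.4)=0.06$, but now $U_{\mathbf B}>0.57R$. Hence $\rho^{(3)}>0.46$.

**Proposition 1.** *If the users have at most $m$ distinct types, then $U^{(\infty)}=U^{(m+1)}$. In particular, binary signals are optimal when users are identical.*

*Proof.* Given a signal, apply Lemma 2(b) with the types as knots. At each type, $v$ is unchanged. By concavity of $g$, the value of $T$ does not decrease. Hence $U_{\mathbf B}$ does not decrease. ∎

The loss from using fewer messages is governed by the following constant.

**Definition 2.** A *profile* is a nonzero, nonnegative, nonincreasing function $u$ on $(0,\bar c]$ that is constant on $(0,\underline c]$. Let

$$\mathcal E(u)=\int u^2,\qquad \mathcal E_n(u)=\sup\sum_I\frac1{|I|}\Big(\int_Iu\Big)^2,$$

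where the supremum is over partitions of $(0,\bar c]$ into at most $n$ intervals $I$. Define

$$\Gamma_k=\sup_u\ \mathcal E(u)/\mathcal E_{k-1}(u).$$

Rescaling the interval shows that $\Gamma_k$ depends only on $k$ and $\kappa$.

**Proposition 2.** *On every finite network, $U^{(\infty)}\le\Gamma_k\,U^{(k)}$ for all $k\ge2$.*

*Proof.* Fix a signal with $U_{\mathbf B}>0$, and let $g$ and $W$ be as in (1) and (3). Let $f$ be the least concave majorant of $W$ on $[0,\bar c]$. It is nondecreasing and piecewise linear. Its vertices $0=y_0<y_1<\dots<y_m=\bar c$ satisfy $y_1\ge\underline c$ and $f(y_j)=W(y_j)$.

Write $\Delta_j$ for the increment from $y_{j-1}$ to $y_j$, and set

$$u=\sqrt{\Delta_jW\,\Delta_jg}\,/\,\Delta_jy\qquad\text{on }(y_{j-1},y_j].$$

Since $f$ and $g$ are concave, $u$ is a profile. Moreover,

$$U_{\mathbf B}\le\mathbb E f(\min(q,\bar c))=\int_0^{\bar c}f'g'=\sum_j\frac{\Delta_jW\,\Delta_jg}{\Delta_jy}=\mathcal E(u).$$

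Take a partition of $(0,\bar c]$ into at most $k-1$ intervals $I$, each of the form $(y_i,y_j]$. Lemma 2(b) gives a signal with at most $k$ messages whose function $\hat g$ interpolates $g$ at their endpoints. On $[0,\bar c]$ we have $\hat g\le g$, so every user values the new signal at least as much as the old one.

By Lemma 1, every user of $S$ still moves, and her receiving probability does not decrease. A receiver with type in $I$ now guesses $1$ with probability $\Delta_Ig/|I|$. Thus

$$U^{(k)}\ \ge\ \sum_I\frac{\Delta_IW\,\Delta_Ig}{|I|}\ \ge\ \sum_I\frac1{|I|}\Big(\int_Iu\Big)^2,$$

where the second step is the Cauchy–Schwarz inequality. By Lemma 3, these partitions suffice to compute $\mathcal E_{k-1}(u)$. Hence $U_{\mathbf B}\le\mathcal E(u)\le\Gamma_k\mathcal E_{k-1}(u)\le\Gamma_kU^{(k)}$. ∎

Proposition 4 will show that no smaller constant works. The next proposition, derived in Appendix B, evaluates the constant. Put $\omega(x)=x\coth x-1$.

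**Proposition 3.** *Let $\kappa>1$.*

1. *$\Gamma_2=\kappa$.*
2. *$\Gamma_3=1+\zeta/4$, where $\zeta>0$ solves $\zeta e^{\zeta+1}=\kappa-1$.*
3. *As $\kappa\to\infty$, uniformly in $k\ge3$,*
$$\Gamma_k-1=(1+o(1))\;\omega\!\left(\frac{\ln\kappa}{4(k-2)}\right).$$
4. *For fixed $\kappa$, we have $\Gamma_k>1$ for every $k$, and $\Gamma_k-1=\Theta(k^{-2})$.*

The third message thus reduces the worst-case factor from $\kappa$ to roughly $\frac14\ln\kappa$ when $\kappa$ is large. After that, $\Gamma_k$ behaves like $\ln\kappa/(4(k-2))$ for $k\ll\ln\kappa$, and like $1+\ln^2\kappa/(48k^2)$ for $k\gg\ln\kappa$.

## IV. Discussion of Model Assumptions

### A. Regulating Graded Messages

Our definition of $\beta$ counts a false rumor as deceit. Platform $\mathbf A$ could instead allow only binary signals and cap them as in [1]. Relation (4) holds under either rule. At $\rho=0$, both rules require the sender to reveal the state.

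### B. Other Adoption Processes

Propositions 1 and 2 use the network only through Lemma 1. They therefore hold for any process in which the final receiving probabilities are nondecreasing functions of the values $v(c_i)$.

### C. Public Signals and Commitment

As in [1], all receivers hear the same message and know the sender's policy. None of our examples relies on private targeting, and our upper bounds do not cover it.

## V. Applications to Prototypical Networks

### A. Tree Network

The following construction matches Proposition 2. It does so on networks where a $k$-message analysis would certify strict regulation.

**Proposition 4.** *Fix $\mu,\underline c,\bar c$, $p\in(0,1)$, $k\ge2$ and $\Gamma<\Gamma_k$. For all sufficiently small $b_{\mathbf A}$ and all $b_{\mathbf B}\in[0,b_{\mathbf A}]$, there is a finite tree with*

$$U^{(k)}\le\mu R\qquad\text{and}\qquad U^{(\infty)}\ge\Gamma\mu R .$$

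*Hence $\rho^{(k)}=0$, while $\rho^{(\infty)}\ge\mu(\Gamma-1)/(1-\mu)$. For $k=2$, the lower bounds already hold with three messages.*

*Proof.* The tree consists of a path of gatekeepers followed by a large audience. The gatekeepers admit only signals that are almost as informative as a chosen target.

*1) The target signal.* Both $\sqrt{\mathcal E}$ and $\sqrt{\mathcal E_{k-1}}$ are 1-Lipschitz in $L^2$, the latter being a supremum of norms of orthogonal projections. We can therefore choose a strictly positive step profile $u$ with $\mathcal E(u)/\mathcal E_{k-1}(u)>\Gamma$. We omit the argument $u$ from now on. Fix $\epsilon>0$ such that

$$\mathcal E/(\mathcal E_{k-1}+3\epsilon)>\Gamma$$

holds after the following normalization.

Extend $u$ to $(0,1]$ by its last value, and scale it so that $\int_0^1u=\mu$. The quantities $\mathcal E$ and $\mathcal E_{k-1}$ still refer to $(0,\bar c]$. Now $u\le\mu/\underline c<1$, so $g(x)=\int_0^xu$ defines a signal. It has $v>0$ on $[0,\bar c]$. For $k=2$, Appendix B-1 lets us take $u$ with a single jump, at $\underline c$. The posteriors are then $0$, $\underline c$ and $1$.

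Put $y_0=0$. Choose $\underline c=y_1<\dots<y_m=\bar c$ with gaps at most $\epsilon$, so that $u$ has a constant value $u_j$ on each $(y_{j-1},y_j]$.

*2) The tree.* It has three parts.

- *Gatekeepers* $1,\dots,m$ form a path, and gatekeeper 1 is the sender's only neighbor. Gatekeeper $j$ has type $y_j$ and $r_j=\lfloor p^{j-1}v(y_j)/b_{\mathbf A}\rfloor$ children in total. Children with no other role are leaves.
- One child of gatekeeper $m$ has $d=\lfloor b_{\mathbf A}^{-2/3}\rfloor$ children, each carrying $d$ leaves. These $d^2$ leaves are the *audience*, and their receiving probabilities sum to $D=d^2p^{m+2}$. Up to rounding, a fraction $\Delta_jg/g(\bar c)$ of them have type $y_j$.
- One child of gatekeeper 1 is a *hub* with $N=\lceil(Z/\mu-1)D/p^2\rceil$ leaves, where $Z=(\mathcal E_{k-1}+3\epsilon)/g(\bar c)$.

All remaining types are $\bar c$. Since $\mathcal E_{k-1}\ge g(\bar c)^2/\bar c$ and $g(\bar c)\ge\mu\bar c$, we have $Z>\mu$.

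Let $b_{\mathbf A}\to0$. The estimates below are uniform over signals and over $b_{\mathbf B}$. Apart from the audience and the hub's leaves, there are $O(1/b_{\mathbf A})=o(D)$ users. Therefore

$$\mu R=(Z+o(1))D.\tag{5}$$

No user moves before her parent. By (2), a user of type $c$ at depth $h$ with $r$ children follows her parent exactly when the signal's value to type $c$ is at least $(rb_{\mathbf A}-b_{\mathbf B})/p^h$. For small $b_{\mathbf A}$, this has three consequences:

- the hub never moves, because $Nb_{\mathbf A}\to\infty$;
- the threshold of gatekeeper $j$ is positive and lies in $[v(y_j)-\epsilon,\,v(y_j)]$;
- under the target signal the whole audience moves, because $db_{\mathbf A}\to0$.

It follows that

$$U^{(\infty)}\ge\Big(\sum_j\frac{u_j\,\Delta_jg}{g(\bar c)}-o(1)\Big)D=\Big(\frac{\mathcal E}{g(\bar c)}-o(1)\Big)D.\tag{6}$$

*3) Signals with $k$ messages.* Consider such a signal, with functions $\hat T$ and $\hat g$. By Lemma 2(a), we may assume that its only posterior below $\underline c$ is $0$. If some gatekeeper stays, the sender earns $o(D)$.

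Otherwise $\hat g(y_j)\le g(y_j)+\epsilon$ for every $j$. Since $\hat g$ is nondecreasing and $g$ is 1-Lipschitz, we get $\hat g\le g+2\epsilon$ on $[\underline c,\bar c]$. Also, some posterior exceeds $\bar c$, because gatekeeper $m$ has a positive threshold.

Thus at most $k-2$ posteriors lie in $[\underline c,\bar c]$. They cut $(0,\bar c]$ into at most $k-1$ intervals, on each of which $\hat g$ is linear. Let $\tilde g$ interpolate $g$ at the endpoints of these intervals. Then $\hat g\le\tilde g+2\epsilon$ on $[0,\bar c]$.

Concavity gives $\hat T(y_j)\Delta_jy\le\Delta_j\hat g$. Setting $u_{m+1}=0$ and summing by parts, we obtain

$$\sum_j\hat T(y_j)\Delta_jg\le\sum_ju_j\Delta_j\hat g=\sum_j(u_j-u_{j+1})\hat g(y_j)\le\int_0^{\bar c}u\,\tilde g'+2\epsilon\le\mathcal E_{k-1}+2\epsilon .$$

Hence $U^{(k)}\le\big((\mathcal E_{k-1}+2\epsilon)/g(\bar c)+o(1)\big)D$, which is less than $\mu R$ for small $b_{\mathbf A}$ by (5). Finally, (5) and (6) give $U^{(\infty)}\ge\Gamma\mu R$. The statements about regulation follow from (4). ∎

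Suppose that $\Gamma_k\le1/\bar c$, which always holds when $\kappa\le2$. Then Propositions 2 and 4, together with (4), give

$$\sup\{\rho^{(\infty)}:\rho^{(k)}=0\}=\frac{\mu}{1-\mu}(\Gamma_k-1).$$

The supremum is over finite networks, type assignments and interaction qualities. For $\mu=0.2$, $\underline c=0.21$ and $\bar c=0.4$, it is about $0.226$ when $k=2$ and about $0.016$ when $k=3$.

### B. Linear Network

We now turn from the exact value $\rho^{(2)}$ to the two sufficient conditions in [1, Sec. VI]. They share a common form.

**Definition 3.** A network is *ordered*, with thresholds $\tau_J$, if its users are divided into a sequence of groups with the following properties. All members of group $J$ have type $c_J$. Under every signal, the users who move make up a finite, possibly empty, initial segment of groups. Each group that moves satisfies $v(c_J)\ge\tau_J$.

Let $\lambda_J$ be the share of $R$ contributed by the groups up to and including $J$. Consider the condition

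$$\tau_J\ge\mu\,(1-c_J/\lambda_J)\qquad\text{for all }J.\tag{7}$$

The infinite line with $b_{\mathbf A}>b_{\mathbf B}$ is ordered. Its groups are the single users $J=0,1,\dots$, with $\tau_J=(b_{\mathbf A}-b_{\mathbf B})/p^J$ and $\lambda_J=1-p^{J+1}$. Here (7) is the condition of [1, Sec. VI-A]. Since $R$ is finite, (4) still applies.

For communities, (7) is a rearrangement of the condition in [1, Prop. 11]. There, $\tau_J$ is $n_J\theta_{JJ}b_{\mathbf A}-b_{\mathbf B}$ divided by the receiving probability of the community's first mover, where $n_J$ and $\theta_{JJ}$ are the community's size and edge density.

**Proposition 5.** *If an ordered network satisfies (7) and its thresholds are nondecreasing, then $\rho^{(\infty)}=0$. This applies to the infinite line with $b_{\mathbf A}>b_{\mathbf B}$, for any arrangement of types that satisfies (7).*

*Proof.* Fix a signal under which some group moves, and let $K$ be the last such group. For $J\le K$,

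$$\mu c_J/\lambda_J\ge\mu-\tau_J\ge\mu-\tau_K\ge g(c_K)>0 .$$

Thus $\lambda_J\le\mu c_J/g(c_K)$. Apply this to the last moving group with $c_J\le x$, and also to $K$. It gives $W(x)\le\mu R\min(x,c_K)/g(c_K)$. Taking expectations in (3) yields $U_{\mathbf B}\le\mu R$. ∎

### C. Chain of Communities

Along a chain of communities the thresholds can decrease, since a large community may precede smaller ones. In that case (7) protects the platform only up to a logarithmic factor.

**Proposition 6.** *Every ordered network that satisfies (7) has $\rho^{(2)}=0$ and*

$$U^{(\infty)}\le\big(1+\tfrac14\ln\kappa\big)\mu R .$$

*For all $\mu,\underline c,\bar c$, this constant is best possible. It is approached by chains of cliques with $b_{\mathbf B}=0$, $b_{\mathbf A}$ small and $p$ close to $1$.*

*Proof. 1) The bound.* Fix a signal and a point $x$ with $W(x)>0$. Let $J$ be the last moving group with $c_J\le x$. By (7), $g(c_J)\le\mu c_J/\lambda_J$. The function $F(x)=x/g(x)$ is nondecreasing because $g$ is concave. Hence

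$$W(x)\le\lambda_JR\le\mu R\,F(x).$$

A binary signal with positive posterior $x$ has $g(x)=\mu$, so $U_{\mathbf B}=\mu W(x)/x\le\mu R$. This recovers the conclusion $\rho^{(2)}=0$ of [1].

For a general signal, $W$ vanishes below $\underline c$ and is constant above $\bar c$. Put $\eta(x)=xT(x)/g(x)\in[0,1]$. Then

$$\frac{U_{\mathbf B}}{\mu R}\le F(\underline c)T(\underline c)+\int_{\underline c}^{\bar c}F'T=\eta(\underline c)+\int_{\underline c}^{\bar c}\frac{\eta(1-\eta)}{x}\,dx\le1+\frac{\ln\kappa}4 .$$

*2) The example.* Fix $m\ge2$ and $\epsilon\in(0,1)$. Let $y_0=0$, $y_{m+1}=1$, and $y_j=\underline c\,\kappa^{(j-1)/(m-1)}$ for $1\le j\le m$. Let $g_0$ interpolate $\mu\sqrt x$ linearly at these points. Its first slope is $\mu/\sqrt{\underline c}<1$, so $g=(1-\epsilon)g_0+\epsilon\mu x$ defines a signal. This signal has $v(y_j)>\mu(1-\sqrt{y_j})$ for $1\le j\le m$.

For small $b_{\mathbf A}$, choose integers $n_j\ge3$ with

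$$\mu(1-\sqrt{y_j})<(n_j-1)b_{\mathbf A}<v(y_j)\quad(1\le j\le m),\qquad (n_{m+1}-1)b_{\mathbf A}>\mu.\tag{8}$$

Build a chain of cliques in $m+1$ consecutive stages. The cliques of stage $j$ have size $n_j$ and type $\min(y_j,\bar c)$. Each clique has an entry user and a different exit user. Each exit is joined to the next entry, and the first entry is joined to the sender.

Assume that $p\ge(n_j-2)/(n_j-1)$ for all $j$. Consider the $J$th clique, of size $n$. Once the preceding clique has moved, its entry moves exactly when $v(c_J)\ge\tau_J:=(n-1)b_{\mathbf A}/p^{2J-2}$. In that case $p^{2J-1}v(c_J)\ge(n-2)b_{\mathbf A}$, so the $n-2$ members who are neither entry nor exit follow. The exit then has at most one neighbor on $\mathbf A$ and follows too. This argument applies to every signal, so the chain is ordered.

Choose the numbers of cliques, and then $p$ near $1$, so that the share of $R$ in stage $j$ is as close as desired to $\sqrt{y_j}-\sqrt{y_{j-1}}$. A clique in stage $j\le m$ then has $\lambda_J\le\sqrt{y_j}+o(1)$. The strict inequalities in (8) imply that (7) holds for every clique, and that our signal moves the first $m$ stages. Up to an arbitrarily small error, $U_{\mathbf B}/(\mu R)$ is therefore at least

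$$(1-\epsilon)\sum_{j=1}^m\frac{(\sqrt{y_j}-\sqrt{y_{j-1}})^2}{y_j-y_{j-1}}=(1-\epsilon)\Big[1+(m-1)\tanh\frac{\ln\kappa}{4(m-1)}\Big].$$

Let $m\to\infty$ and $\epsilon\to0$. ∎

In these chains, communities move whole and in order, and each is entered through one edge. These are Assumptions 1–3 of [1]. The inequality in [1, Prop. 11] counts $n$ friends within a clique where we count $n-1$, so it holds here as well. The conclusion of that proposition therefore depends on the restriction to two messages. Taking $m=2$ and using Proposition 1 shows that two types and three messages already make $\rho^{(3)}$ positive.

## VI. Discussion and Conclusion

This article measured how much a platform can misjudge a sender's outside option by assuming too small a vocabulary. For identical users, the binary analysis of [1] loses nothing, and its condition for the infinite line holds against every public signal. On general networks with heterogeneous users, the worst-case factor is exactly $\kappa$. Allowing one more message in the analysis reduces it to $1+\zeta/4$. No fixed number of messages removes it altogether.

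Some limitations remain. For $k\ge4$ and fixed $\kappa$, we have a variational formula and bounds for $\Gamma_k$ but no closed form. The limit $\kappa\to\infty$ requires $\mu\to0$, so it describes claims that are very unlikely a priori. Our extremal networks also use large degrees, and the worst case under a degree bound remains open.

## Appendices

### A. Lemmata for Propositions 1, 2 and 4

**Lemma 1.** *With the sender on $\mathbf B$, the set of users on $\mathbf B$ never shrinks. If a second signal has $\hat v(c_i)\ge v(c_i)$ for all users, then $S\subseteq\hat S$ and $\hat p_{i\mathbf B}\ge p_{i\mathbf B}$ for all $i\in S$.*

*Proof.* We use the monotonicity argument of [1, Lemma 1]. Enlarging the set on $\mathbf B$ cannot lower $N_{i\mathbf B}$ or $p_{i\mathbf B}$, and cannot raise $N_{i\mathbf A}$. So the update (2) is monotone both in that set and in $v$. Starting from the empty set, induction on the round $t$ gives $S_t\subseteq S_{t+1}$ and $S_t\subseteq\hat S_t$. Shortest paths in a larger set are no longer. ∎

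**Lemma 2.**

*(a) A signal with at most $k\ge2$ messages can be replaced by one with at most $k$ messages whose only posterior below $\underline c$ is $0$. The replacement does not lower $U_{\mathbf A}$ or $U_{\mathbf B}$, and does not raise $\beta$.*

*(b) Given a signal $g$ and knots $0=x_0<\dots<x_n\le\bar c$, there is a signal $\hat g$ with at most $n+1$ messages that equals, on $[0,x_n]$, the linear interpolant of $g$ at these knots.*

*Proof.* (a) If no posterior reaches $\underline c$, both utilities are zero, and we use the truthful signal. Otherwise let $x$ be the least posterior that is at least $\underline c$. Replace each posterior $q<\underline c$ by the lottery on $\{0,x\}$ with mean $q$. At least one such posterior exists because $\mu<\underline c$, so the number of atoms does not grow.

The function $v$ does not decrease, by Jensen's inequality. Neither does $T$ on $[\underline c,\bar c]$, and $\Pr(q>0)$ does not increase. Lemma 1 completes the argument.

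(b) Let $1\ge s_1\ge\dots\ge s_n\ge0$ be the slopes of the interpolant. Concavity gives $0\le\mu-g(x_n)\le s_n(1-x_n)$. Place mass $1-s_1$ at $0$ and mass $s_j-s_{j+1}$ at $x_j$ for $1\le j<n$. If $s_n>0$, place mass $s_n$ at $x_n+(\mu-g(x_n))/s_n$, which lies in $[x_n,1]$.

This distribution has $\hat T=s_j$ on $(x_{j-1},x_j]$. Its mean is $\int_0^1\hat T=\mu$. ∎

**Lemma 3.** *For every profile,*

$$\mathcal E(u)-\mathcal E_n(u)=\inf_{|C|\le n}\int\operatorname{dist}(u(x),C)^2\,dx,$$

*where $C$ ranges over nonempty sets of reals. In the definition of $\mathcal E_n(u)$, it suffices to use partitions that split no level set of $u$.*

*Proof.* This is the standard nearest-neighbor argument [17]. For a given partition, $\mathcal E(u)-\sum_I(\int_Iu)^2/|I|$ is the squared error of replacing $u$ by its mean on each interval. It is at least $\int\operatorname{dist}(u,C)^2$, where $C$ is the set of those means.

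Conversely, given $C$, group the points $x$ by the element of $C$ nearest to $u(x)$, breaking ties downward. The groups are unions of level sets, and they are intervals because $u$ is monotone. Using the mean of $u$ on each group cannot increase the error. ∎

### B. Derivation of Proposition 3

Rescale profiles to $(0,1]$, so that they are constant on $(0,a]$ with $a=1/\kappa$. Write $\bar u=\int_0^1u$.

**1) Two messages.** Since $\max u\le\kappa\bar u$, we have $\mathcal E(u)\le\kappa\bar u^2=\kappa\,\mathcal E_1(u)$. The indicator of $(0,a]$ gives equality. Thus $\Gamma_2=\kappa$, and this value is approached by adding a small positive constant to that indicator.

**2) A family of profiles.** For $z\ge1/(\kappa-1)$, set

$$y=\frac z{1+z}\ge a,\qquad L=\frac14\ln\big(z(\kappa-1)\big).$$

Let $H_z(x)=\sqrt{x(1-x)}$ on $[a,y]$. Extend it linearly on $[0,a]$ and $[y,1]$, with $H_z(0)=H_z(1)=0$. This function is concave, and it equals $\sqrt z\,(1-x)$ on $[y,1]$. Hence $u_z=\sqrt z+H_z'$ is a profile. We have

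$$\int_0^1H_z'^2=(1-a)+y+\int_a^y\Big(\frac1{4x(1-x)}-1\Big)dx=1+L,\tag{9}$$

and so $\mathcal E(u_z)=1+z+L$.

Put $j=k-2\ge1$. To bound $\mathcal E_{k-1}(u_z)$, Lemma 3 lets us use cut points $x_1<\dots<x_i$ in $[a,y]$, with $i\le j$. The partition with no cut has value $z$. Otherwise, substitute $x=\sin^2\psi$ and $t=\frac14\ln\frac x{1-x}$. Between consecutive cuts with angles $\psi<\psi'$,

$$\Delta x=\sin(\psi'+\psi)\sin(\psi'-\psi),\qquad \Delta H_z=\cos(\psi'+\psi)\sin(\psi'-\psi).$$

Therefore

$$\frac{(\Delta H_z)^2}{\Delta x}+\Delta x=\frac{\sin(\psi'-\psi)}{\sin(\psi'+\psi)}=\tanh\Delta t .$$

The value of the partition is

$$z+(1-x_1)+x_i+\sum\frac{(\Delta H_z)^2}{\Delta x}=1+z+\sum\tanh\Delta t .$$

There are at most $j-1$ increments $\Delta t$, and they sum to at most $L$. Define $\sigma_0=0$ and $\sigma_r=r\tanh(L/r)$ for $r>0$, which is nondecreasing in $r$. Concavity of $\tanh$ gives $\mathcal E_{k-1}(u_z)\le1+z+\sigma_{j-1}$. For $L>0$ it follows that

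$$\Gamma_k-1\ \ge\ \frac{L-\sigma_{j-1}}{1+z+\sigma_{j-1}}\ \ge\ \omega\Big(\frac Lj\Big)\,\frac{\sigma_j}{1+z+\sigma_{j-1}}.\tag{10}$$

**3) Three messages.** Let $u$ be any profile and put $h(x)=\int_0^x(u-\bar u)$. This function is concave, Lipschitz and nonnegative. It vanishes at $0$ and $1$, is linear on $[0,a]$, and satisfies $h(x)\le\bar u(1-x)$. Direct expansion gives

$$\mathcal E(u)=\bar u^2+\int h'^2,\qquad \mathcal E_2(u)=\bar u^2+M^2,\qquad M^2:=\max_{0<x<1}\frac{h(x)^2}{x(1-x)} .$$

If $M=0$, the ratio of the two is $1$. Otherwise set $z=\bar u^2/M^2$. The maximum is attained at some $x^*\ge a$, and there $M^2\le\bar u^2(1-x^*)/x^*$. Hence $z\ge1/(\kappa-1)$.

We claim that $h\le G:=MH_z$. On $[a,y]$ this follows from the definition of $M$. On $[0,a]$ both functions are linear. On $[y,1]$ we have $G(x)=\bar u(1-x)$.

Since $G+h$ is concave and $G-h$ vanishes at both ends, integration by parts gives

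$$\int(G'^2-h'^2)=\int(G-h)\,d\big(-(G+h)'\big)\ge0 .$$

By (9), $\mathcal E(u)/\mathcal E_2(u)\le1+L/(1+z)$. The first inequality of (10), with $j=1$, gives the matching lower bound. Thus

$$\Gamma_3=1+\frac14\max_{z\ge1/(\kappa-1)}\frac{\ln(z(\kappa-1))}{1+z}.$$

Finally, $\ln(z(\kappa-1))=\ln(z\zeta)+1+\zeta\le\zeta(1+z)$. Equality holds at $z=1/\zeta$, which is in the allowed range. This proves part 2.

**4) An upper bound for all $k\ge3$.** Fix $\Lambda\ge1$, and put

$$t^*=\operatorname{arsinh}\sqrt{\kappa\Lambda},\qquad\delta=\frac{t^*}{2(k-2)},\qquad\gamma=\frac{\tanh\delta}\delta .$$

Scale $u$ so that its maximum is $\sinh t^*$. Then $\mathcal E(u)\ge a\sinh^2t^*=\Lambda$.

Draw $t_0$ uniformly from $[-\delta,\delta]$. Let $t_i=t_0+2\delta i$, and take the random set

$$C=\{\sinh t_i/\cosh\delta:\ 0\le i\le k-2\}.$$

The intervals $[t_i-\delta,t_i+\delta]$ cover $[0,t^*]$. For each $t$ in this range, the offset $\xi=t_i-t$ to the nearest grid point is uniform on $[-\delta,\delta]$. Rounding $\sinh t$ to the corresponding element of $C$ produces the error

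$$\sinh t\,\Big(1-\frac{\cosh\xi}{\cosh\delta}\Big)-\cosh t\,\frac{\sinh\xi}{\cosh\delta}.$$

The cross term in its square is odd in $\xi$. Also, $\mathbb E\cosh\xi=\gamma\cosh\delta$ and $\mathbb E\cosh2\xi=\gamma\cosh^2\delta$. Writing $\nu=\mathbb E\sinh^2\xi/\cosh^2\delta$, we find

$$\mathbb E\Big(1-\frac{\cosh\xi}{\cosh\delta}\Big)^2+\nu=1-\gamma,\qquad \nu\le\min(1-\gamma,\ \gamma/2).$$

The mean squared error is therefore $(1-\gamma)\sinh^2t+\nu$. Apply this with $\sinh t=u(x)$ and integrate over $x$. Lemma 3 gives $\mathcal E-\mathcal E_{k-1}\le(1-\gamma)\mathcal E+\nu$. Since $\mathcal E\ge\Lambda$,

$$\mathcal E-\mathcal E_{k-1}\le(1-\gamma)\Big(1+\frac1\Lambda\Big)\mathcal E,\qquad \mathcal E_{k-1}\ge\gamma\Big(1-\frac1{2\Lambda}\Big)\mathcal E .$$

Dividing, and using $(1-\gamma)/\gamma=\omega(\delta)$, we obtain

$$\Gamma_k-1\le\frac{2\Lambda+2}{2\Lambda-1}\;\omega\!\left(\frac{\operatorname{arsinh}\sqrt{\kappa\Lambda}}{2(k-2)}\right).\tag{11}$$

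**5) Asymptotics.** The expansion $\omega(x)=\sum_{n\ge1}2x^2/(x^2+n^2\pi^2)$ shows that $\omega$ increases and $\omega(x)/x^2$ decreases. So multiplying the argument by $1+o(1)$ multiplies $\omega$ by $1+o(1)$, uniformly in $x>0$.

Let $\kappa\to\infty$. Taking $\Lambda=\ln\kappa$ in (11) gives the upper bound in part 3.

For the lower bound, take $z=1/\ln\kappa$ in (10), so that $L=(1-o(1))\frac14\ln\kappa$. We bound the last factor in (10) in two cases.

- If $j\le\sqrt L$, then $\sigma_j\ge j\tanh\sqrt L$ and $\sigma_{j-1}\le j-1$. The factor is at least $\tanh\sqrt L/(1+z)$.
- If $j>\sqrt L$, the factor is at least $\sigma_j/(1+z+\sigma_j)$, and $\sigma_j\ge\sqrt L\tanh\sqrt L$.

Both bounds tend to $1$ uniformly in $j$, which proves part 3.

For fixed $\kappa$, take $\Lambda=1$ in (11) and $z=e/(\kappa-1)$ in (10). Then $L=1/4$, and the last factor in (10) is bounded below by a positive number independent of $k$. Since $\omega(x)>0$ and $\omega(x)\sim x^2/3$ as $x\to0$, part 4 follows. ∎

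## References

[1] S. Sasaki and C. Langbort, "Misinformation regulation in the presence of competition between social media platforms (extended version)," arXiv:2402.09639, 2024.

[2] M. Horta Ribeiro et al., "Do platform migrations compromise content moderation? Evidence from r/The_Donald and r/Incels," arXiv:2010.10397.

[3] E. Kamenica and M. Gentzkow, "Bayesian persuasion," *American Economic Review*, vol. 101, 2011.

[4] S. Morris, "Contagion," *Review of Economic Studies*, vol. 67, 2000.

[5] S. Gehlbach and K. Sonin, "Government control of the media," *Journal of Public Economics*, vol. 118, 2014.

[6] M. Le Treust and T. Tomala, "Persuasion with limited communication capacity," *Journal of Economic Theory*, vol. 184, 2019.

[7] L. Doval and V. Skreta, "Constrained information design," *Mathematics of Operations Research*, vol. 49, 2024.

[8] Y. Babichenko, I. Talgam-Cohen, and K. Zabarnyi, "Bayesian persuasion under ex ante and ex post constraints," arXiv:2012.03272.

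[9] S. Dughmi, D. Kempe, and R. Qiang, "Persuasion with limited communication," arXiv:1606.07843.

[10] R. Gradwohl, N. Hahn, M. Hoefer, and R. Smorodinsky, "Algorithms for persuasion with limited communication," arXiv:2007.12489.

[11] Y. C. Aybas and E. Turkel, "Persuasion with coarse communication," arXiv:1910.13547.

[12] Q. Lyu, W. Suen, and Y. Zhang, "Coarse information design," arXiv:2305.18020.

[13] M. Gentzkow and E. Kamenica, "A Rothschild–Stiglitz approach to Bayesian persuasion," *American Economic Review*, vol. 106, 2016.

[14] A. Kolotilin, T. Mylovanov, A. Zapechelnyuk, and M. Li, "Persuasion of a privately informed receiver," *Econometrica*, vol. 85, 2017.

[15] R. Wilson, "Efficient and competitive rationing," *Econometrica*, vol. 57, 1989.

[16] R. P. McAfee, "Coarse matching," *Econometrica*, vol. 70, 2002.

[17] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Transactions on Information Theory*, vol. 44, 1998.
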